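# Stein's phenomenon among exactly unbiased estimators of location

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-variate location vector is to be estimated under quadratic loss. The error density is known and has moments of all orders. We show that an exactly unbiased estimator can dominate Pitman's minimax estimator. Let $r+1$ be the lowest order at which a conditional moment of the error of Pitman's estimator varies with the ancillary statistic. For i.i.d. coordinates, and for spherically symmetric errors, an unbiased dominating estimator exists if and only if $p\ge 2r+1$. For samples of size $n\ge2$ from a bounded non-normal scale mixture of normals, the critical dimension is three. For $n\ge2$ and i.i.d. coordinates with a positive, bounded, continuous density having an exponential moment, it is finite unless the density is normal or log-gamma. For $n\ge 2$ and i.i.d. uniform coordinates, an unbiased dominating estimator can have risk $o(p)$ at the origin.

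## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f(x-\theta)$ on $\mathbb R^p$, where $f$ is known. An estimator $\hat\theta$ of $\theta$ is judged by its risk
$$R(\theta,\hat\theta)=\mathrm E_\theta\|\hat\theta-\theta\|^2 .$$
The statistic $A=(X_2-X_1,\dots,X_n-X_1)$ is ancillary, and the best equivariant estimator of Pitman (1939) is $T=X_1-\mathrm E_0[X_1\mid A]$. The data are equivalent to $(T,A)$, where
$$T=\theta+\varepsilon,\qquad \mathrm E[\varepsilon\mid A]=0,\qquad\text{the law of }(\varepsilon,A)\text{ is known and free of }\theta. \tag{1.1}$$
We work with the general model (1.1), always under the following conditions.

**A.1** Given $A$, the error $\varepsilon$ has a Lebesgue density.

**A.2** $\mathrm E\|\varepsilon\|^k<\infty$ for every $k$.

Both hold for a sample from a density with all moments finite.

The estimator $T$ is unbiased and minimax with constant risk (Kiefer, 1957). Stein (1956), James and Stein (1961) and Brown (1966) showed that shrinkage estimators dominate it when $p\ge3$. Those estimators are biased, and their success is commonly explained as an exchange of bias for variance.

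Maruyama and Takemura (2023) asked whether shrinkage can be debiased without losing minimaxity. In the normal model they studied estimators that shrink inside a ball and equal $T$ outside it. They proved, under mild conditions on the shrinkage factor, that these are not minimax. This form of debiasing fails in every location model (Remark 4.3).

Here we ask for debiasing in the mean, at every parameter value. We seek an estimator with the following two properties.

**U.1** $\mathrm E_\theta\hat\theta=\theta$ for all $\theta$.

**U.2** $R(\theta,\hat\theta)\le R(\theta,T)$ for all $\theta$, with strict inequality for some $\theta$.

In the normal model this is impossible, since $T$ is complete and sufficient. It turns out that the normal model is exceptional.

Define the *index* of the model by
$$r=\sup\{k\ge1:\ \mathrm E[\varepsilon^\beta\mid A]\text{ is a.s. constant for all multi-indices }|\beta|\le k\}. \tag{1.2}$$
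Thus $r=1$ means that the conditional covariance of $T$ varies with $A$. When $r<\infty$ we also use a non-degeneracy condition.

**A.3** For every $\xi\neq0$, the vector $\mathrm E[\varepsilon\,(\xi^\top\varepsilon)^r\mid A]$ is not a.s. constant.

This condition is automatic for i.i.d. coordinates and for spherically symmetric $f$.

Our main result is that U.1 and U.2 require $p\ge 2r+1$, and that under A.3 this is also sufficient. The improvement can be large. For i.i.d. coordinates with $r=1$, the risk per coordinate at the origin can be lowered, as $p\to\infty$, from the arithmetic mean of the conditional variance to its harmonic mean. Unbiasedness is meant in the ordinary sense U.1: the estimators are biased conditionally on $A$.

Two lines of earlier work are close to this question.

* Uniformly minimum variance unbiased estimators rarely exist in location families or in the presence of an ancillary statistic; see Bondesson (1975) and Kagan and Malinovsky (2013). Non-existence means that an unbiased estimator beats $T$ at some $\theta$. It does not give U.2.
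* The ancillarity paradox of Brown (1990) improves on least squares in regression with random covariates. Spiess (2017) obtained an unbiased improvement for the coefficient of an exogenous treatment, given at least three normal control variables. These constructions apply biased shrinkage to nuisance coefficients.

In (1.1) there is no nuisance parameter, and the ancillary may be just the configuration of an ordinary sample. We know of no earlier unbiased domination of Pitman's estimator for such samples.

Section 2 constructs unbiased corrections to $T$ and expands their risk. Section 3 computes the index in standard models. Section 4 determines the critical dimension and studies the size of the improvement.

## 2. Asymptotic behavior of a risk difference

Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$. We repeatedly use
$$\langle x+y\rangle^{-1}\le\sqrt2\,\langle x\rangle^{-1}\langle y\rangle. \tag{2.1}$$
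The letter $C$ denotes a finite constant that may change from line to line.

Let $(\varepsilon^*,A^*)$ be an independent copy of $(\varepsilon,A)$, and let $\mathrm E^*$ denote expectation over this copy with the data fixed. Thus $(T+\varepsilon^*,A^*)$ is a parametric bootstrap replicate of $(T,A)$.

Suppose $r<\infty$. Take bounded real functions $c_1,\dots,c_m$ of $A$, and smooth maps $H_l=(H_{l1},\dots,H_{lp})$ on $\mathbb R^p$ with
$$|\partial^\beta H_{li}(x)|\le C\langle x\rangle^{-r-|\beta|}\qquad(|\beta|\le r+1). \tag{2.2}$$
For $a>0$ and $L\ge1$ define
$$\hat\theta_{a,L}=T-\frac a{L^r}\sum_{l=1}^m \mathrm E^*\Big[\{c_l(A)-c_l(A^*)\}\,H_l\Big(\frac{T+\varepsilon^*}{L}\Big)\Big]. \tag{2.3}$$
Its risk is governed by the polynomials
$$P_{li}(\xi)=\frac1{r!}\operatorname{Cov}\big(c_l(A),\ \varepsilon_i(\xi^\top\varepsilon)^r\big), \tag{2.4}$$
which are homogeneous of degree $r$.

**Theorem 2.1.** *Assume A.2, $r<\infty$ and (2.2). Then $\hat\theta_{a,L}$ is unbiased, and*
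$$R(\theta,\hat\theta_{a,L})-R(\theta,T)\le\frac a{L^{2r}}\Big\{-2\sum_{l,i}\big(P_{li}(\partial)H_{li}\big)(\theta/L)+C\Big(a+\frac1L\Big)\langle\theta/L\rangle^{-2r}\Big\},$$
*where $C$ does not depend on $a$, $L$ or $\theta$.*

The proof combines the antisymmetry principle for exchangeable pairs (Stein, 1986) with the Taylor expansion method of James and Stein (1961) and Brown (1966).

*Proof.* Put $g=\hat\theta_{a,L}-T$, $\zeta=\varepsilon+\varepsilon^*$ and $d_l=c_l(A)-c_l(A^*)$. Interchanging $(\varepsilon,A)$ and $(\varepsilon^*,A^*)$ preserves $\zeta$ and reverses the sign of $d_l$. Hence $\mathrm E[d_lH_l((\theta+\zeta)/L)]=0$ for all $\theta$, which proves unbiasedness.

The risk difference equals $2\mathrm E[\varepsilon^\top g]+\mathrm E\|g\|^2$. Jensen's inequality, (2.1) and (2.2) give
$$\mathrm E\|g\|^2\le Ca^2L^{-2r}\,\mathrm E\langle(\theta+\zeta)/L\rangle^{-2r}\le Ca^2L^{-2r}\langle\theta/L\rangle^{-2r}.$$
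The cross term is
$$\mathrm E[\varepsilon^\top g]=-aL^{-r}\sum_{l,i}\mathrm E\big[d_l\,\varepsilon_i\,H_{li}(\theta/L+\zeta/L)\big]. \tag{2.5}$$

Let $j+k\le r$. By (1.2), $c_l(A)$ is uncorrelated with $(\xi^\top\varepsilon)^k$. Therefore
$$\mathrm E\big[d_l\,\varepsilon_i(\xi^\top\varepsilon)^j(\xi^\top\varepsilon^*)^k\big]=\operatorname{Cov}\big(c_l(A),\varepsilon_i(\xi^\top\varepsilon)^j\big)\ \mathrm E(\xi^\top\varepsilon)^k .$$
By (1.2) again, this vanishes unless $j=r$ and $k=0$. Consequently
$$\mathrm E[d_l\,\varepsilon_i(\xi^\top\zeta)^j]=\begin{cases}0,&j<r,\\ r!\,P_{li}(\xi),&j=r.\end{cases}$$

Now expand $H_{li}$ in (2.5) about $\theta/L$ to order $r$. The terms of order below $r$ have expectation zero. The term of order $r$ has expectation $L^{-r}(P_{li}(\partial)H_{li})(\theta/L)$. By (2.1) and (2.2), the expected remainder is at most
$$CL^{-r-1}\langle\theta/L\rangle^{-2r}\,\mathrm E\big[\|\varepsilon\|\,\|\zeta\|^{r+1}\langle\zeta\rangle^{2r}\big]$$
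in absolute value. The last expectation is finite by A.2. ∎

The next lemma supplies functions $H_{li}$ that make the leading term negative. It is where the dimension enters.

**Lemma 2.1.** *Let $p>2r$. Let $P_1,\dots,P_J$ be real homogeneous polynomials of degree $r$ with no common zero in $\mathbb R^p\setminus\{0\}$. Then there are smooth real functions $H_j$ satisfying the bounds (2.2) such that*
$$\sum_jP_j(\partial)H_j(x)=\langle x\rangle^{-2r}.$$

*Proof.* Define
$$\Psi_j(x)=\operatorname{Re}\int e^{\mathrm i x^\top\xi}\ \frac{\mathrm i^{-r}P_j(\xi)}{\sum_kP_k(\xi)^2}\ \frac{e^{-\|\xi\|^2/4}}{(4\pi)^{p/2}}\,d\xi .$$
The singularity at the origin is $O(\|\xi\|^{-r})$, hence integrable. So $\Psi_j$ and all its derivatives are bounded, and $\sum_jP_j(\partial)\Psi_j=e^{-\|x\|^2}$.

In the integral for $\partial^\beta\Psi_j$, the factor multiplying $e^{\mathrm ix^\top\xi}$ has $k$th derivatives of order $O(\|\xi\|^{|\beta|-r-k})$. Split it by a smooth dyadic partition of unity into pieces supported where $\|\xi\|\asymp2^\nu$, $\nu\in\mathbb Z$. For every $N$, integration by parts bounds the contribution of the $\nu$th piece by
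$$C_N\,2^{\nu(p-r+|\beta|)}(1+2^\nu\|x\|)^{-N}.$$
Summing over $\nu$ for $\|x\|\ge1$, and using boundedness for $\|x\|\le 1$, gives
$$|\partial^\beta\Psi_j(x)|\le C\langle x\rangle^{-(p-r+|\beta|)}.$$

Now put
$$H_j(x)=\frac1{\Gamma(r)}\int_0^\infty s^{r/2-1}e^{-s}\,\Psi_j(\sqrt s\,x)\,ds .$$
Then
$$\sum_jP_j(\partial)H_j=\frac1{\Gamma(r)}\int_0^\infty s^{r-1}e^{-s(1+\|x\|^2)}\,ds=\langle x\rangle^{-2r}.$$
Each $\partial^\beta H_j$ is bounded. For $\|x\|\ge1$, the substitution $z=s\|x\|^2$ gives
$$|\partial^\beta H_j(x)|\le C\|x\|^{-r-|\beta|}\int_0^\infty z^{(r+|\beta|)/2-1}(1+z)^{-(p-r+|\beta|)/2}\,dz .$$
The integral is finite because $p>2r$. ∎

## 3. The index in standard location models

We consider two classes of models.

In the *product model*, $A=(A_1,\dots,A_p)$ and the pairs $(\varepsilon_i,A_i)$ are i.i.d. A sample from $f(x)=\prod_if_0(x_i)$ has this form. The index is that of a single coordinate, so it does not depend on $p$. If $r<\infty$, then
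$$\mathrm E[\varepsilon_i(\xi^\top\varepsilon)^r\mid A]=\xi_i^r\,\mathrm E[\varepsilon_i^{r+1}\mid A_i]+\text{constant}.$$
This is non-constant when $\xi_i\ne0$, so A.3 holds.

In the *spherical model*, the data are a sample from a spherically symmetric $f$. The law of $\mathrm E[(\xi^\top\varepsilon)^k\mid A]$ is then the same for all unit vectors $\xi$. If $r<\infty$ and $k=r+1$, polarization shows that this variable is non-constant for some $\xi$, and hence for all $\xi\ne0$. So A.3 holds here too.

The following result determines the index for many samples. It applies with $d=1$ to the product model and with $d=p$ to the spherical model. For $d=1$, spherical symmetry means $f(x)=f(-x)$.

**Proposition 3.1.** *Consider a sample of size $n\ge2$ from a bounded continuous density $f$ on $\mathbb R^d$ with all moments finite.*

1. *Suppose $f$ is spherically symmetric and not normal. If $n$ is even, or if $f$ is a scale mixture of normal densities, then $r=1$.*
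2. *Suppose $d=1$, $f>0$, and $\int e^{b|y|}f(y)\,dy<\infty$ for some $b>0$. Then $r=\infty$ if and only if $f$ is normal or log-gamma. The latter means $f(y)\propto\exp(\kappa\beta y-\lambda e^{\beta y})$ with $\kappa,\lambda>0$ and $\beta\ne0$.*

*Proof.* For $x=(x_1,\dots,x_n)$ let $m(x)=\int\prod_jf(x_j-t)\,dt$. This is the density of $A$ at the configuration of $x$. Where $m(x)>0$, the estimate $T(x)$ is the mean of the density $\prod_jf(x_j-t)/m(x)$, and the conditional density of $\varepsilon$ is
$$y\mapsto\prod_jf\big(x_j-T(x)+y\big)\big/m(x). \tag{3.1}$$
Substituting $t=x_1-y$ and using dominated convergence shows that $\int t^\beta\prod_jf(x_j-t)\,dt$ is continuous in $x$ for each $\beta$.

*Part 1.* Suppose $r>1$. Then $\mathrm E[\|\varepsilon\|^2\mid A]$ equals a constant $v$. By continuity this holds at every $x$ with $m(x)>0$. If the points of $x$ are placed symmetrically about the origin and $m(x)>0$, then $T(x)=0$. Hence, for every symmetric configuration,
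$$\int(\|t\|^2-v)\prod_jf(x_j-t)\,dt=0. \tag{3.2}$$

Let $n$ be even. Put half of the points at $s$ and half at $-s$, and let $h$ be the density proportional to $f^{n/2}$. Then (3.2) reads
$$\int(\|t\|^2-v)\,h(s-t)h(s+t)\,dt=0\quad\text{for all }s.$$
Multiply by $e^{2\mathrm i\xi^\top s}$ and integrate over $s$. The characteristic function $\hat h$, which is real and radial, then satisfies
$$\hat h\,\Delta\hat h-\|\nabla\hat h\|^2=-2v\,\hat h^2 .$$
On the largest ball about the origin on which $\hat h>0$, the function $\log\hat h+v\|\xi\|^2/d$ is therefore radial and harmonic. It vanishes at the origin, so it is zero. By continuity the ball is all of $\mathbb R^d$. Thus $h$ and $f$ are normal, a contradiction.

Next let $f(x)=\int e^{-\alpha\|x\|^2}\mu(d\alpha)$, where the measure $\mu$ on $(0,\infty)$ is not concentrated at one point. Take $x=(s,-s,0,\dots,0)$ in (3.2) and put $k(t)=(\|t\|^2-v)f(t)^{n-2}$. Multiplying by $k(s)$ and integrating gives
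$$\iint k(s)k(t)f(s-t)f(s+t)\,ds\,dt=0 .$$
This integral converges absolutely, because $f$ is bounded and has four moments. We also have
$$f(s-t)f(s+t)=\iint e^{-(\alpha+\alpha')(\|s\|^2+\|t\|^2)}\cosh\{2(\alpha-\alpha')s^\top t\}\,\mu(d\alpha)\mu(d\alpha').$$
The power series of $\cosh$ has non-negative terms, so Fubini's theorem gives
$$\iint\sum_{j\ge0}\frac{\{2(\alpha-\alpha')\}^{2j}}{(2j)!}\,\Big\|\int t^{\otimes2j}\,k(t)\,e^{-(\alpha+\alpha')\|t\|^2}dt\Big\|^2\mu(d\alpha)\mu(d\alpha')=0 .$$
Hence, for some $\alpha\ne\alpha'$, all even moments of $k(t)e^{-(\alpha+\alpha')\|t\|^2}$ vanish. Its odd moments vanish by symmetry. Its Fourier transform is entire, so $k\equiv0$. This contradicts $f>0$.

*Part 2.* For normal and log-gamma densities, direct substitution shows that (3.1) does not depend on $x$. So $r=\infty$.

Conversely, let $r=\infty$. At $\theta=0$ we have $\varepsilon=X_1-\mathrm E[X_1\mid A]$, so $\varepsilon$ has an exponential moment and its law is determined by its moments. Hence (3.1) is the same density for almost all $x$, and by continuity for all $x$.

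Compare $x=(s,-s,0,\dots,0)$ with $x=0$. With $\ell=\log f$, this gives
$$\ell(y+s)+\ell(y-s)-2\ell(y)=n\{\ell(y+\tau_s)-\ell(y)\}+b_s\quad\text{for all }y.$$
Here $\tau_s$ and $b_s$ are constants, and $\tau_s\to0$ as $s\to0$. Divide by the length of the vector $(s^2,n\tau_s,b_s)$ and let $s\to0$ along a suitable sequence. In the sense of distributions,
$$a_2\ell''=a_1\ell'+a_0\qquad\text{for some }(a_2,a_1,a_0)\neq0.$$
If $a_2=0$, then $\ell$ is affine, which is impossible for a density. So $\ell$ is either quadratic or an affine function plus a multiple of an exponential. Integrability leaves exactly the normal and log-gamma densities. ∎

The uniform density on $(-1/2,1/2)$ can be treated directly. For $n\ge2$, the error $\varepsilon$ given $A$ is uniform on an interval whose length $W$ is one minus the sample range. Thus
$$\mathrm E[\varepsilon^2\mid A]=W^2/12,\qquad W\text{ has density }n(n-1)w(1-w)^{n-2}\text{ on }(0,1), \tag{3.3}$$
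and $r=1$.

Table 1 collects these examples. The Laplace and logistic densities are normal scale mixtures (Andrews and Mallows, 1974).

**Table 1.** The index in the product model.

| Density $f_0$ | Sample size | $r$ | $2r+1$ |
|---|---|---|---|
| any density with all moments | $n=1$ | $\infty$ | $\infty$ |
| normal, log-gamma | any $n$ | $\infty$ | $\infty$ |
| Laplace, logistic, uniform | $n\ge2$ | 1 | 3 |
| symmetric and non-normal, as in Proposition 3.1 | $n$ even | 1 | 3 |

Every finite index occurs in some product model of the form (1.1). For instance, let $A_i$ be a coin toss that selects one of two error densities. One is standard normal. The other differs from it by a small multiple of the $(r+1)$th derivative of a smooth compactly supported density.

## 4. Main result

We distinguish two cases according to the dimension.

**Case 1.** $p\ge2r+1$, and A.3 holds.

**Case 2.** $p\le2r$, where $r=\infty$ is allowed.

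**Case 1.** Fix a unit vector $\xi$. By A.3, the variable $Z=\mathrm E[\varepsilon_i(\xi^\top\varepsilon)^r\mid A]$ is non-constant for some $i$. For $c(A)=\operatorname{sign}(Z-\mathrm EZ)$,
$$\operatorname{Cov}\big(c(A),\varepsilon_i(\xi^\top\varepsilon)^r\big)=\mathrm E|Z-\mathrm EZ|>0 .$$
With $c$ and $i$ fixed, the covariance stays positive in a neighborhood of $\xi$. By compactness of the sphere, there are finitely many bounded functions $c_l$ whose polynomials (2.4) have no common zero outside the origin.

Lemma 2.1 now provides $H_{li}$ with $\sum_{l,i}P_{li}(\partial)H_{li}=\langle x\rangle^{-2r}$. Choose $a$ small and $L$ large, so that $C(a+1/L)\le1$ in Theorem 2.1. Then $\hat\theta_{a,L}$ is unbiased and
$$R(\theta,\hat\theta_{a,L})-R(\theta,T)\le-aL^{-2r}\langle\theta/L\rangle^{-2r}\le-aL^{-2r}\langle\theta\rangle^{-2r}.$$

**Case 2.** We use widening priors, as in Blyth (1951) and James and Stein (1961). The additional step is to use unbiasedness to cancel the low-order terms.

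Let $k=\lceil p/2\rceil$, so that $k\le r$. Suppose $\hat\theta=T+g(T,A)$ is unbiased and $R(\theta,\hat\theta)\le R(\theta,T)$ for all $\theta$. Put $Q(\theta)=\mathrm E_\theta\|g\|^2$. Then
$$Q(\theta)\le4\,\mathrm E\|\varepsilon\|^2,\qquad Q(\theta)\le-2\,\mathrm E_\theta[\varepsilon^\top g]. \tag{4.1}$$

On polynomials $q$ of degree at most $k-1$, consider the maps
$$Mq(t)=\mathrm E[q(t-\varepsilon)\mid A],\qquad M_iq(t)=\mathrm E[\varepsilon_i\,q(t-\varepsilon)\mid A].$$
By Taylor's formula these are differential operators with constant coefficients. They involve only moments of order at most $k$, so they do not depend on $A$. Moreover $M-I$ is nilpotent. Hence $D_i=M^{-1}M_i$ is represented by a non-random differential operator of order at most $k-1$ with constant coefficients, and
$$\mathrm E\big[\varepsilon_i\,q(t-\varepsilon)-(D_iq)(t-\varepsilon)\mid A\big]=0\qquad(\deg q\le k-1). \tag{4.2}$$

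For $L\ge1$ let $u(\theta)=\langle\theta/L\rangle^{-2p}$. With constants independent of $L$,
$$|\partial^\beta u|\le CL^{-|\beta|}u\ \ (|\beta|\le k),\qquad u(t+y)\le C\langle y\rangle^{2p}u(t),\qquad\int u=CL^p\le CL^{2k}. \tag{4.3}$$
Unbiasedness gives $\int\mathrm E_\theta[g_i]\,(D_iu)(\theta)\,d\theta=0$. Subtracting this identity and substituting $t=\theta+\varepsilon$, we obtain
$$\int\mathrm E_\theta[\varepsilon_ig_i]\,u(\theta)\,d\theta=\int\mathrm E\big[g_i(t,A)\,e_i(t,A)\big]\,dt, \tag{4.4}$$
where
$$e_i(t,A)=\mathrm E\big[\varepsilon_i\,u(t-\varepsilon)-(D_iu)(t-\varepsilon)\mid A\big].$$
Fubini's theorem applies because $Q$ is bounded and $u$ is integrable.

Let $q$ be the Taylor polynomial of $u$ at $t$ of degree $k-1$. By (4.2), we may replace $u$ by $u-q$ in $e_i(t,A)$. By (4.3),
$$|\partial^\beta(u-q)(t-\varepsilon)|\le CL^{-k}\langle\varepsilon\rangle^{k+2p}u(t)\qquad(|\beta|\le k-1).$$
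Therefore
$$|e_i(t,A)|\le CL^{-k}V(A)\,u(t),\qquad V(A)=\mathrm E[\langle\varepsilon\rangle^{k+1+2p}\mid A].$$

Insert this bound in (4.4), use $u(t)\le C\langle\varepsilon\rangle^{2p}u(t-\varepsilon)$, and undo the substitution. The absolute value of (4.4) is then at most
$$CL^{-k}\int\mathrm E_\theta\big[\|g\|\,V(A)\langle\varepsilon\rangle^{2p}\big]u(\theta)\,d\theta .$$
By (4.1), A.2 and the Cauchy–Schwarz inequality,
$$\int Qu\le CL^{-k}\int Q^{1/2}u . \tag{4.5}$$

By (4.3), the right side of (4.5) is at most $C(\int Qu)^{1/2}$. So $\int Qu$ is bounded in $L$, and monotone convergence gives $\int Q<\infty$. Splitting the right side of (4.5) at radius $K$ now yields
$$\int Qu\le CL^{-k}\int_{\|\theta\|\le K}Q^{1/2}+C\Big(\int_{\|\theta\|>K}Q\Big)^{1/2}.$$
Let $L\to\infty$ and then $K\to\infty$. We conclude that
$$0=\int Q=\int\mathrm E\|g(t,A)\|^2\,dt .$$
By A.1, $g=0$ almost surely under every $\theta$.

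The two cases prove the main theorem.

**Theorem 4.1.** *Assume A.1 and A.2.*

1. *If $p\le2r$, then $T$ is, up to null sets, the only unbiased estimator whose risk nowhere exceeds that of $T$.*
2. *If $p\ge2r+1$ and A.3 holds, there are $\kappa>0$ and an unbiased estimator $\hat\theta$ with*
$$R(\theta,\hat\theta)\le R(\theta,T)-\kappa(1+\|\theta\|^2)^{-r}\quad\text{for all }\theta .$$

*In particular, in the product model and in the spherical model, an unbiased estimator dominates $T$ if and only if $p\ge2r+1$.*

Combining this with Proposition 3.1 gives the following.

**Corollary 4.1.** *Let $n\ge2$.*

1. *Suppose that $f_0$ in the product model, or $f$ in the spherical model, satisfies the hypotheses of Proposition 3.1(1). Then an unbiased estimator dominates $T$ if and only if $p\ge3$.*
2. *In the product model, let $f_0$ be positive, bounded and continuous, with an exponential moment. If $f_0$ is normal or log-gamma, no unbiased estimator dominates $T$ in any dimension. Otherwise one does in all sufficiently large dimensions.*

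**Remark 4.1.** When $r=1$ and $p\ge3$, Lemma 2.1 is not needed in these two models. One may take
$$\hat\theta_i=T_i-a\,\mathrm E^*\Big[\{c_i(A)-c_i(A^*)\}\frac{T_i+\varepsilon_i^*}{L^2+\|T+\varepsilon^*\|^2}\Big]$$
with $a$ small and $L$ large. In the product model, $c_i$ is the sign of $\mathrm E[\varepsilon_i^2\mid A_i]-\mathrm E\varepsilon_i^2$. In the spherical model, every $c_i$ is the sign of $\mathrm E[\|\varepsilon\|^2\mid A]-\mathrm E\|\varepsilon\|^2$. In both cases the sum in Theorem 2.1 is a positive multiple of
$$\operatorname{div}\big(x/\langle x\rangle^2\big)\ge(p-2)\langle x\rangle^{-2}.$$
Roughly, the estimator shrinks when the sample is less informative than average and expands when it is more informative. The two biases cancel exactly. The variance saved in the first case exceeds the variance added in the second.

The constant $\kappa$ in Theorem 4.1 may be small. The next theorem shows that in high dimension the gain can be proportional to $p$. We write $v=\mathrm E\varepsilon_1^2$, so that $R(\theta,T)=pv$.

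**Theorem 4.2.** *Consider the product model with A.1, A.2 and $r<\infty$. Let $\delta$ be an unbiased estimator in the one-dimensional problem. Suppose its risk is bounded, is continuous at $0$, and satisfies $R(0,\delta)<v$. Then there are constants $C,\eta>0$ such that, for all large $p$, some unbiased estimator $\hat\theta$ satisfies*
$$R(\theta,\hat\theta)<pv\quad\text{for all }\theta,$$
*and*
$$R(\theta,\hat\theta)\le\sum_{i=1}^pR(\theta_i,\delta)+C\quad\text{whenever }\theta\text{ has at most }\eta p\text{ non-zero coordinates}.$$

*Proof.* Constants in this proof do not depend on $p$ or $\theta$. Put $\rho(s)=R(s,\delta)-v$ and $B=\sup|\rho|$. Choose $\gamma,h>0$ such that $\rho(s)\le-3\gamma$ for $|s|\le h$.

*Step 1: a conservative estimate of $\rho$.* As $K\to\infty$, the functions
$$s\mapsto\min\{\mathrm E_s\min(T_1^2,K)-v,\ h^2\}$$
increase to $\min(s^2,h^2)$. The convergence is uniform, by Dini's theorem on $[-\infty,\infty]$. Define
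$$\chi(t)=-2\gamma+\frac{B+3\gamma}{h^2}\{\min(t^2,K)-v\}.$$
For a large fixed $K$, the function $\chi$ is bounded and
$$\mathrm E_s\chi(T_1)\ge-3\gamma+(B+3\gamma)\min(s^2/h^2,1).$$
Enlarging $K$ if necessary, we therefore have
$$\mathrm E_s\chi(T_1)\ge\rho(s)\ \text{ for all }s,\qquad\mathrm E_0\chi(T_1)\le-2\gamma,\qquad\chi(t)>0\ \text{ if }t^2\ge K. \tag{4.6}$$

*Step 2: the other coordinates decide whether to use $\delta$.* Let $\Lambda:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,-\gamma]$ and to $0$ on $[-\gamma/2,\infty)$. Put
$$S=\sum_j\chi(T_j),\qquad\lambda_i=\Lambda\Big(\frac{S-\chi(T_i)}p\Big),\qquad\hat\theta^{(1)}_i=(1-\lambda_i)T_i+\lambda_i\,\delta(T_i,A_i).$$
Since $\lambda_i$ is independent of $(T_i,A_i)$, this estimator is unbiased. Convexity, independence and (4.6) give
$$R(\theta,\hat\theta^{(1)})-pv\le\sum_i\rho(\theta_i)\,\mathrm E\lambda_i\le\mathrm E\sum_i\lambda_i\chi(T_i). \tag{4.7}$$

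By the Lipschitz property,
$$\sum_i\lambda_i\chi(T_i)\le\Lambda(S/p)S+C\le C .$$
For large $p$, all the $\lambda_i$ vanish unless $S\le-\gamma p/4$. In that event, (4.6) shows that $N=\#\{j:T_j^2<K\}$ is at least $\kappa_1p$ for some $\kappa_1>0$.

Let $d=2r+1$ and
$$w(\theta)=\binom pd^{-1}\sum_{|J|=d}\ \prod_{j\in J}\langle\theta_j\rangle^{-2r}>0 .$$
By A.2, $\Pr(T_j^2<K)\le C\langle\theta_j\rangle^{-2r}$. Markov's inequality applied to $\binom Nd$ therefore gives
$$R(\theta,\hat\theta^{(1)})-pv\le C\Pr(N\ge\kappa_1p)\le C_1w(\theta). \tag{4.8}$$

*Step 3: removing the excess risk.* Apply the $d$-dimensional estimator of Theorem 4.1 on $\lfloor p/d\rfloor$ disjoint blocks, and use $T_i$ for the remaining coordinates. Average the resulting estimator over all assignments of coordinates to blocks, and call the average $\hat\theta^{(2)}$. It is unbiased. Since $\langle\theta_J\rangle\le\prod_{j\in J}\langle\theta_j\rangle$, convexity gives
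$$R(\theta,\hat\theta^{(2)})-pv\le-\kappa_2\,p\,w(\theta) \tag{4.9}$$
for some $\kappa_2>0$.

Let $\tau=2C_1/(\kappa_2p)$, which is less than one for large $p$, and set
$$\hat\theta=(1-\tau)\hat\theta^{(1)}+\tau\hat\theta^{(2)} .$$
This estimator is unbiased. By (4.8) and (4.9), its risk is at most $pv-C_1w(\theta)$.

Finally, suppose $\theta$ has at most $\eta p$ non-zero coordinates. For $\eta$ small and $p$ large, (4.6) gives $\mathrm E[S-\chi(T_i)]\le-3\gamma p/2$. Chebyshev's inequality then gives $\Pr(\lambda_i<1)\le C/p$. By the first inequality in (4.7),
$$R(\theta,\hat\theta^{(1)})-pv\le\sum_i\rho(\theta_i)+C .$$
Mixing with $\hat\theta^{(2)}$ increases this bound by at most $\tau pB$, which is a constant. ∎

**Corollary 4.2.** *Consider the product model with A.1, A.2 and $r=1$. Let $\sigma^2=\mathrm E[\varepsilon_1^2\mid A_1]$. There are unbiased estimators $\hat\theta_p$ dominating $T$ such that*
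$$\limsup_{p\to\infty}\frac{R(0,\hat\theta_p)}p\le\frac1{\mathrm E\,\sigma^{-2}}<\mathrm E\,\sigma^2=\frac{R(0,T)}p .$$
*In particular, for uniform errors and $n\ge2$, one can achieve $R(0,\hat\theta_p)=o(p)$.*

*Proof.* Work in one dimension. Let $c(A)=\min(\sigma^{-2},K)/\mathrm E\min(\sigma^{-2},K)$, and let $G_b$ be the identity function truncated at $\pm b$. Put
$$\delta=T+\mathrm E^*\big[\{c(A)-c(A^*)\}\,G_b(T+\varepsilon^*)\big].$$
This is unbiased by antisymmetry. Its risk is bounded and continuous, since the correction is bounded and Lipschitz in $T$.

As $b\to\infty$, $\delta$ converges to $c(A)T$ in mean square at $\theta=0$. Hence
$$R(0,\delta)\to\mathrm E[c^2\sigma^2]\le1/\mathrm E\min(\sigma^{-2},K).$$
As $K\to\infty$, this bound tends to $1/\mathrm E\sigma^{-2}$. That limit is less than $\mathrm E\sigma^2$ because $\sigma^2$ is not constant. Apply Theorem 4.2 and take a diagonal sequence. For uniform errors, (3.3) gives $\mathrm E\sigma^{-2}=\infty$. ∎

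If the errors are conditionally normal and $\sigma$ is bounded away from zero, then $\mathrm E\sigma^{-2}$ is the Fisher information per coordinate. In that case Corollary 4.2 attains the Cramér–Rao bound at the origin, so its constant cannot be improved.

**Remark 4.2.** For conditionally normal errors there is a closed form with no unspecified constants. Let $\varepsilon\mid A\sim N_p(0,\Sigma)$, where $\Sigma=\Sigma(A)$ is positive definite and $\mathrm E\operatorname{tr}\Sigma<\infty$. Condition A.2 is not needed here.

Put $D=\Sigma-\Sigma^*$, let $q$ be its rank, and let $D^+$ be its Moore–Penrose inverse. Using the form of shrinkage in Berger (1976), set
$$\hat\theta=T+\mathrm E^*h_D(T+\varepsilon^*),\qquad h_D(y)=-\frac{q-2}2\,\frac{D^+y}{\|D^+y\|^2},$$
with $h_D=0$ when $q\le2$.

Write $Y=\theta+\varepsilon+\varepsilon^*$ and $\Omega=\Sigma+\Sigma^*$. From $-\Omega\preceq D\preceq\Omega$ we get $D^2\preceq\|\Omega\|\Omega$. So the conditional covariance of $D^+Y$ is at least $\|\Omega\|^{-1}I$ on the range of $D$. This gives $\mathrm E[\|D^+Y\|^{-2}\mid A,A^*]\le\|\Omega\|$ when $q\ge3$, and the risk is finite.

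Since $h_{-D}=-h_D$, the estimator is unbiased. The same antisymmetry and Gaussian integration by parts give
$$2\,\mathrm E[\varepsilon^\top h_D(Y)]=\mathrm E[(\varepsilon-\varepsilon^*)^\top h_D(Y)]=\mathrm E\operatorname{div}(Dh_D)(Y)=-2\,\mathrm E\|h_D(Y)\|^2 .$$
By Jensen's inequality,
$$R(\theta,\hat\theta)-R(\theta,T)\le-\mathrm E\|h_D(Y)\|^2 .$$
The right side is negative for every $\theta$ if $\Pr(q\ge3)>0$. Under these conditions, an unbiased estimator of the whole coefficient vector dominates least squares in normal regression with known error variance and a random design of known law.

**Remark 4.3.** Debiasing in the mean cannot be replaced by the pointwise debiasing of Maruyama and Takemura (2023). This follows from the classical flat-prior argument. Suppose $g=0$ for $\|T\|>a$, and that $T+g$ has risk nowhere above that of $T$. From (4.1),
$$Q(\theta)\le4\,\mathrm E\big[\|\varepsilon\|^2I(\|\theta+\varepsilon\|\le a)\big].$$
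The right side is integrable in $\theta$. By the Cauchy–Schwarz inequality, so is $\mathrm E_\theta[\|\varepsilon\|\,\|g\|]$. Fubini's theorem now gives
$$\int Q\le-2\int\mathrm E\big[g(t,A)^\top\mathrm E[\varepsilon\mid A]\big]\,dt=0,$$
so $g=0$. Thus a dominating estimator must differ from $T$ at arbitrarily large values of $\|T\|$, even when its bias is identically zero.
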